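\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{An Autocorrelation Polynomial Determines the Leakage of Every Deletion Channel Output up to Constant Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly random binary string of length $n$ is sent through a memoryless deletion channel, and an output $x$ of length $m$ is observed. The leakage of $x$ is the resulting drop in the Shannon entropy of the input. Atashpendar, Mestel, Roscoe and Ryan showed that an autocorrelation coefficient of $x$ governs the leakage when $m$ is fixed and $n\to\infty$, and asked whether it does so at finite lengths. We extend their coefficient to a polynomial $K_x$, which does not depend on $n$ and is computed by a simple recursion. We prove that for every $x$ and every $n\ge m$ the leakage lies between $\ln K_x(cm/n)$ and $C\ln K_x(3m/n)$ nats, where $c$ and $C$ are absolute constants. Shannon leakage and collision leakage are therefore equivalent, up to constant factors in their value and in the input length. We also show that, for every binary pattern, the second moment locates within a constant factor the text length at which the number of hidden occurrences begins to concentrate.
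\end{abstract}

\section{Introduction}

Suppose that $m$ bits of a uniformly random string $y$ of length $n$ are chosen at random and disclosed in order, without their positions. How much does the disclosed string $x$ reveal about $y$? The question arose in the analysis of quantum key distribution \cite{ARR}. It is also the basic inference problem for the deletion channel. The posterior probability of $y$ is proportional to the number $\omega_x(y)$ of embeddings of $x$ in $y$ as a subsequence, and we write $H_n(x)$ for the entropy of this posterior in bits.

The answer depends strongly on $x$, and one would like to read it off from the word. Atashpendar, Mestel, Roscoe and Ryan \cite{AMRR} did so for fixed $m$ and $n\to\infty$. In that limit the number of embeddings is nearly Gaussian \cite{FSV}, so the entropy is governed by a variance, and the variance by an autocorrelation coefficient $\kappa^2(x)$. This coefficient counts interleavings of two copies of $x$ that meet in one letter. Their paper ends by asking whether $\kappa^2(x)$ also orders the entropies at finite $n$ and $m$.

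Two difficulties appear when $m$ grows with $n$. First, interleavings that meet in many letters contribute to the variance. Second, a variance can be dominated by events so rare that they have no effect on the entropy. We show that the first difficulty is resolved by passing from a coefficient to a polynomial, and that the second costs at most a constant factor in $n$, whatever the word.

\subsection{Results}

Let $D_n(x)=(n-H_n(x))\ln2$ be the leakage in nats, and let $D^{(2)}_n(x)$ be the corresponding drop in collision entropy. In Section~\ref{sec:frame} we define the \emph{autocorrelation polynomial} $K_x$. Its $r$th coefficient is a normalized signed count of the interleavings of two copies of $x$ that meet in $r$ letters. Our main result, Theorem~\ref{thm:main}, gives absolute constants $c,C>0$ such that
\[
\ln K_x(cm/n)\le D_n(x)\le D^{(2)}_n(x)\le C\ln K_x(3m/n)
\]
for all $n\ge m\ge1$ and all binary words $x$ of length $m$. There is no additive error, so the statement covers vanishing leakage as well as leakage linear in $n$.

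In particular $D^{(2)}_{C'n}(x)\le C D_n(x)$ for an absolute constant $C'$. Collision entropy is the quantity used in privacy amplification \cite{BBCM}, and in general Shannon entropy gives no such control of it. For example, mix the uniform law on $n$ bits with a mass $2^{-\sqrt n}$ on a constant string. The Shannon deficit tends to zero, while the collision deficit stays linear in $n$ after the insertion of $O(n)$ random bits.

Theorem~\ref{thm:threshold} is the counterpart for hidden word statistics. Define $n^*(x)$ by $K_x(m/n^*)=2$, and divide the number of occurrences of $x$ in a uniform text of length $n$ by its mean. Along any sequence of binary words, this ratio tends to $1$ in probability if $n/n^*\to\infty$, and to $0$ if $n/n^*\to0$.

\subsection{Structure}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:frame} gives the definitions and the standard inequalities that we use. The theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:end} lists what remains open.

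\section{Related Work}\label{sec:related}

Exact results on $H_n(x)$ concern very few deletions. Constant outputs minimize it for one or two deletions \cite{ABC}. Alternating outputs maximize it for one deletion \cite{SSBY} and for two \cite{MZ}. The result of \cite{AMRR} lies at the other extreme, where the output length is fixed.

The closest work on long patterns is that of Janson and Szpankowski \cite{JS}. They prove asymptotic normality of the number of occurrences for all patterns when $m=o(n^{1/3})$, and for patterns with atypical letter frequencies when $m=o(n^{1/2})$. They use an orthogonal decomposition in ranges where its first nonconstant term dominates. The coefficients of $K_x$ are limits of the rescaled variances of all the terms of that decomposition.

Averaging the leakage over $x$ gives the mutual information of the channel with uniform input, studied in \cite{DSV}. Second moment upper bounds on this average appear in \cite{PIW,JP}. Jeong and Pernice \cite{JP} proved that the information rate is positive at every deletion probability below one. Sun \cite{Sun} showed that it is cubic in the retention probability, so the second moment bound has the right order for the average. Our theorem compares the two quantities for each individual word.

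Inequalities that bound a R\'enyi quantity at a high noise level by a Shannon quantity at a lower one are known for linear codes, through the work of Samorodnitsky \cite{Sam}. Our use of reverse hypercontractivity to convert an expectation into an event follows the method of Liu, van Handel and Verd\'u \cite{LHV}. The main new ingredient here is a test built from several copies of $x$ that share a random set of positions.

\section{Framework}\label{sec:frame}

\subsection{Embeddings, Leakage and Autocorrelation}

\paragraph{Notation} Letters are $\pm1$, and the elements of $[n]=\{1,\dots,n\}$ are called slots. We write $U$ for the uniform law on $\{\pm1\}^n$, and norms of functions on this cube refer to $U$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Masks and the Posterior} The posterior is $P_{n,x}(y)=\omega_x(y)/\big(\binom nm2^{n-m}\big)$. Its density with respect to $U$ is $Z=\Omega_n/\E\Omega_n$, where $\Omega_n$ is the number of embeddings of $x$ in a uniform text. To sample $Y\sim P_{n,x}$, choose a uniform $m$-subset $\pi\subseteq[n]$, called the \emph{mask}, write $x$ on it, and fill the other slots with fair signs. The \emph{signal} $s\in\{0,\pm1\}^n$ is $x$ written on $\pi$, with zeros elsewhere. For multilinear $f$ we have $\E[f(Y)\mid\pi]=f(s)$.

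\paragraph{Leakage and Dilution} We have $D_n(x)=\E_UZ\ln Z$ and $D_n^{(2)}(x)=\ln\E_UZ^2$, so $D_n\le D_n^{(2)}\le m\ln2$. Inserting a fair sign at a uniform position maps $P_{n,x}$ to $P_{n+1,x}$ and preserves uniformity. We call this \emph{dilution}. It shows that $D_n(x)$ and the total variation distance from $P_{n,x}$ to $U$ are nonincreasing in $n$.

\paragraph{Fourier Weights} Put $\hat Z_n(S)=\E\prod_{t\in S}Y_t$ and $W_{n,r}=\sum_{|S|=r}\hat Z_n(S)^2$. For independent signals $s,s'$, let
\[
R_n(\lambda)=\sum_r\lambda^rW_{n,r}=\E\prod_t(1+\lambda s_ts'_t).
\]
Thus $D_n^{(2)}(x)=\ln R_n(1)$.

\paragraph{The Autocorrelation Polynomial} An interleaving of two copies of $x$ is a lattice path from $(0,0)$ to $(m,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its sign is the product of $x_ix_j$ over the endpoints $(i,j)$ of its diagonal steps. Let $I_r$ be the sum of the signs of the paths with $r$ diagonal steps, and define
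\[
K_x(t)=\sum_{r=0}^m\kappa_rt^r,\qquad \kappa_r=\frac{m!^2}{m^r(2m-r)!}\,I_r .
\]
Then $\kappa_0=1$, and $I_1=2\kappa^2(x)-m\binom{2m-1}m$ in the notation of \cite{AMRR}. Recursion on the last step computes all the $I_r$ in $O(m^3)$ arithmetic operations. Each path with $r$ diagonal steps comes from exactly $\binom n{2m-r}$ pairs of masks, so
\begin{equation}\label{eq:limit}
\kappa_r=\lim_{n\to\infty}(n/m)^rW_{n,r}.
\end{equation}

\subsection{Building Blocks from Probability}

For multilinear $f$, let $T_\rho f(y)=f(\rho y)$ be the noise operator.

\paragraph{Hypercontractivity \cite{OD}} We have $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$. If $f$ has degree $r$, then $\|f\|_4^2\le3^r\|f\|_2^2$.

\paragraph{Reverse Hypercontractivity \cite{Bor,MOS}} For $g\ge0$ we have $\|T_{1/2}g\|_{-1}\ge\|g\|_{1/2}$, where $\|g\|_b=(\E g^b)^{1/b}$.

\paragraph{Quadratic Forms \cite{RV}} If $\Pi$ is an orthogonal projection of rank $r$, then $\ln\E_U\exp\big(z(\|\Pi Y\|^2-r)\big)\le Cz^2r$ for $|z|\le c$.

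\paragraph{Sampling Without Replacement \cite{Hoe}} The Hoeffding and Bernstein tail bounds for binomial variables also hold for hypergeometric ones.

\section{Estimating Entropy using the Autocorrelation Polynomial}\label{sec:main}

We first compare $K_x$ with the second moment. We then prove a crude lower bound on the leakage, which will allow us to cut long words into pieces. The main step, in Section~\ref{sec:test}, turns a large second moment into a statistical test.

\subsection{The Second Moment at Finite Length}

\begin{lemma}\label{lem:interp}
Let $n\ge m$ and $\lambda,t,\sigma>0$.
\begin{enumerate}
\item[(a)] We have $0<\kappa_r\le\binom mr$ and $K_x(\lambda m/n)\le R_n(\lambda)$.
\item[(b)] If $\eta=(m+1)/n<1$ and $e\lambda m/n\le t^{1-\eta}\sigma^\eta$, then $R_n(\lambda)\le K_x(t)e^{\sigma m}$.
\item[(c)] If $p$ is small enough in terms of $\lambda$ and $n\ge m/p$, then $R_n(\lambda)\le K_x(3\lambda p)e^{p^5m}$.
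\end{enumerate}
\end{lemma}

\begin{proof}
We use a commutation argument of the kind found in \cite{Sta}. Fix $r$, and encode an $r$-subset of $[N]$ by the numbers $g=(g_0,\dots,g_r)$ of slots before, between and after its elements. Dilution gives $\hat Z_N=\mathsf J\hat Z_{N-1}/N$, where $(\mathsf J\varphi)(g)=\sum_ig_i\varphi(g-e_i)$. The adjoint is $(\mathsf J^*\varphi)(g)=\sum_i(g_i+1)\varphi(g+e_i)$. On functions at length $N$,
\[
\mathsf J^*\mathsf J-\mathsf J\mathsf J^*=\sum_i(2g_i+1)=2N-r+1 .
\]
As a map from length $N-1$ to length $N$, the matrix $\mathsf J$ has row sums $N-r$ and column sums $N$. So the eigenvalues of $\mathsf J^*\mathsf J$ at length $N-1$ have the form $N(N-r)-\mu$ with $\mu\ge0$. They are positive by the commutation relation. The same relation shows that $\mathsf J$ maps an eigenvector with parameter $\mu$ to an eigenvector at the next length with the same parameter. Orthogonal eigenvectors have orthogonal images. Expanding $\hat Z_m$ in eigenvectors therefore gives weights $w_\mu\ge0$, with sum $W_{m,r}=\binom mr$, such that
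\[
W_{n,r}=\frac{\binom mr}{\binom nr}\sum_\mu w_\mu\exp\Big(-\sum_{N=m+1}^nb_N(\mu)\Big),\qquad b_N(\mu)=-\ln\Big(1-\frac\mu{N(N-r)}\Big).
\]
Put $B_\mu=\sum_{N>m}b_N(\mu)$. By \eqref{eq:limit}, $\kappa_r=r!\binom mrm^{-r}\sum_\mu w_\mu e^{-B_\mu}$, which proves (a).

Since $N^2b_N(\mu)$ is nonincreasing in $N$, the terms with $N>n$ form a fraction at most $\sum_{N>n}N^{-2}/\sum_{N>m}N^{-2}\le\eta$ of $B_\mu$. H\"older's inequality and $r!\binom nr\ge(n/e)^r$ give
\[
W_{n,r}\le(em/n)^r\kappa_r^{1-\eta}\binom mr^\eta .
\]
A second application of H\"older's inequality gives $R_n(\lambda)\le K_x(t)^{1-\eta}(1+\sigma)^{\eta m}$, proving (b). For (c), take $t=3\lambda p$ and $\sigma=p^5$, and use $\eta\le2p$.
\end{proof}

\subsection{A Lower Bound Valid for All Words}

\begin{lemma}\label{lem:floor}
If $m$ is large, $m\le n\le m^2$ and $p=m/n$, then $D_n(x)\ge cp^2m^{0.72}$.
\end{lemma}

\begin{proof}
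We have $\E YY^T=\E ss^T+(1-p)I$. Apply the variational inequality $D_n\ge\E_{P_{n,x}}\phi-\ln\E_Ue^\phi$ to $\phi=\pm cp(\|\Pi Y\|^2-r)$. It shows that it suffices to find an orthogonal projection $\Pi$ of rank $r\ge cm^{0.72}$ with
\begin{equation}\label{eq:proj}
\big|\E\|\Pi s\|^2-pr\big|\ge pr/2 .
\end{equation}

Let $\ell$ be the power of two in $[m^{0.27}/p,2m^{0.27}/p)$. For $2^i\le\ell$, consider the projection onto vectors that are constant on the dyadic intervals $I$ of length $2^i$, the last one being truncated at $n$. We may assume that none of these projections satisfies \eqref{eq:proj}. Then $\E\sum_I(\sum_{t\in I}s_t)^2\le4m$ at each of these scales. Let $X(t)=\sum_{i\le t}s_i$, with $s_i=0$ outside $[n]$, and let $O_j$ be the oscillation of $X$ on $[(j-1)\ell,(j+1)\ell]$. Each increment there is a sum of $O(\ln n)$ dyadic increments, so $\E\sum_jO_j^2\le Cm\ln^2n$.

Let $J(t)=|\pi\cap[t]|$. Call $\pi$ \emph{typical} if
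\[
|J(t')-J(t)-p(t'-t)|\le(1+p(t'-t))^{1/2}\ln^2m\qquad(0\le t<t'\le n).
\]
This has probability at least $1-m^{-10}$. Fix a typical mask $\pi^*$ with $\sum_j(O^*_j)^2\le Cm\ln^2n$, where starred quantities refer to $\pi^*$.

Put $b=\lceil m^{0.01}\rceil$ and $d=\lceil m^{0.25}\rceil$. Cut $[n]$ into windows of length $(d+1)b\ell$, discarding the remainder. Let $\pi$ be typical, and for each $t$ choose $t^*$ with $J^*(t^*)=J(t)$, so that $X(t)=X^*(t^*)$. Typicality gives $p|t^*-t|=O(m^{0.5}\ln^2m)$. It also shows that $p(t^*-t)$ varies by $O(m^{0.265}\ln^2m)=o(p\ell)$ within a window. Each window $w$ therefore has an integer $j_w$, with $|j_w|\le m^{0.24}$, such that
\[
|X(i\ell)-X^*((i+j_w)\ell)|\le O^*_{i+j_w}
\]
for all $i\ell$ in $w$, including its endpoints.

For $o\in\{0,\dots,b-1\}$, mark in each window $d$ consecutive intervals of length $b\ell$, starting at distance $o\ell$ from its left end. Consider the vectors that are constant on each marked interval, vanish elsewhere, and within each window are orthogonal to all shifts of $s^*$ by $j\ell$ with $|j|\le m^{0.24}$. Let $\Pi_o$ project onto this space. Its rank has order $n/(b\ell)$, that is, $m^{0.72}$. The shifted windows have bounded overlap, so for typical $\pi$,
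\[
\frac1b\sum_o\|\Pi_os\|^2\le\frac C{b^2\ell}\sum_j(O_j^*)^2\le\frac{C\ln^2n}b\cdot\frac{pn}{b\ell}.
\]
Atypical masks contribute at most $m^{-9}$ to the expectation. Hence some $\Pi_o$ satisfies \eqref{eq:proj}.
\end{proof}

\subsection{From a Large Second Moment to a Test}\label{sec:test}

\begin{proposition}\label{prop:test}
There are absolute constants $\lambda,\beta,p_0>0$ with the following property. Suppose that $0<p\le p_0$, $m\le p^{-2.9}$ and $a:=\ln K_x(\lambda p/2)\ge3$. Then for some $n\ge m/(2p)$ there is an event $\mathcal E\subseteq\{\pm1\}^n$ with
\[
U(\mathcal E)\le e^{-a},\qquad P_{n,x}(\mathcal E)\ge1-C(e^{-\beta a}+p).
\]
\end{proposition}

The difficulty is that the second moment may come from rare masks. However, the weight of a pair of masks depends only on how they interleave. A rare feature of the true mask can thus be imitated by distorting the other mask, at a larger cost in probability. We let $k$ copies of $x$ share one distortion. The logarithmic gain is then multiplied by $k$, while the cost is paid once.

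Throughout this subsection we assume the hypotheses of the proposition. Asymptotic notation refers to $p\to0$, uniformly in $x$. Lemma~\ref{lem:interp}(a) gives $a\le pm$, so $m\ge1/p$. The constants are
\[
\varepsilon=\tfrac1{200},\qquad\Lambda=1000,\qquad\beta=\tfrac1{2\Lambda+4},\qquad k=2/\beta,\qquad\lambda=\tfrac1{60k^2},
\]
and the parameters depending on $p$ are
\[
q=\Lambda p,\qquad A=\lceil p^{-1+\varepsilon}\rceil,\qquad\nu=p^{-\varepsilon},\qquad L=p^{-1+10\varepsilon},\qquad\theta=1+1/L .
\]

\subsubsection{The Test Function}

Given $n$, let the \emph{carrier} $V\subseteq[n]$ contain each slot independently with probability $q$, and put $m'=|V|$. If $m'\ge m$, let $u^1,\dots,u^k$ be independent samples from $P_{m',x}$. Let $v^\alpha$ be $u^\alpha$ written on $V$, with zeros elsewhere. Given $m'$, filling the zeros of $v^\alpha$ with fair signs produces a sample from $P_{n,x}$.

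For each $n\ge A$ fix a \emph{grid}, meaning a partition of $[n]$ into intervals with lengths in $[A,2A)$. Call $V$ \emph{admissible} if $\Lambda m/2\le m'\le\nu m$ and $V$ has at most $\nu$ slots in each grid interval. Define
\[
f_\mu(y)=\E\Big[\one\{V\text{ admissible}\}\prod_t\Big(1+\mu y_t\sum_{\alpha=1}^kv_t^\alpha\Big)\Big].
\]
This function is multilinear, $T_\rho f_\mu=f_{\rho\mu}$, and the integrand is nonnegative on $[-1,1]^n$ when $0\le\mu\le1/k$.

The next lemma shows that the $k$ copies nearly decouple once the carrier is known coarsely.

\begin{lemma}\label{lem:dec}
Partition $[n]$ into intervals of length at least $A$, called cells. Condition on the number of carrier slots in each cell, and suppose that these numbers are at most $\nu$ and that $\Lambda m/2\le m'\le\nu m$. Let $s^1,\dots,s^k\in\{0,\pm1\}^n$ be supported on a common set with at most $\nu$ slots in each cell. Under this conditioning, put
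\[
F_\mu(s)=\E\prod_t(1+\mu s_tv^1_t),\qquad \tilde F_\mu(s^1,\dots,s^k)=\E\prod_t\Big(1+\mu\sum_\alpha s^\alpha_tv^\alpha_t\Big).
\]
Then for $0<\mu\le1$,
\[
\tilde F_\mu(s^1,\dots,s^k)^\theta\le e^a\prod_\alpha F_{\theta\mu}(s^\alpha),\qquad \prod_\alpha F_\mu(s^\alpha)^\theta\le e^a\tilde F_{\theta\mu}(s^1,\dots,s^k).
\]
\end{lemma}

\begin{proof}
Fix $u=(u^1,\dots,u^k)$ and average over the positions of the carrier within each cell $\mathsf c$. This gives
\[
\tilde F_\mu=\E_u\prod_{\mathsf c}\tilde w_{\mathsf c}(\mu),\qquad\prod_\alpha F_\mu(s^\alpha)=\E_u\prod_{\mathsf c}w_{\mathsf c}(\mu).
\]
In $\tilde w_{\mathsf c}$ the copies share their positions, and in $w_{\mathsf c}$ each copy has independent positions. Both factors equal $1$ in all but at most $m'$ cells.

Any $j$ given slots of a cell lie in the carrier with probability at most $(\nu/A)^j$. Hence $w_{\mathsf c}$ and $\tilde w_{\mathsf c}$ are polynomials in $\mu$ with constant term $1$ whose $j$th coefficients are at most $\gamma^j$ in absolute value, where $\gamma=k\nu^2/A=O(p^{1-3\varepsilon})$. Their linear coefficients agree. So do the parts of their quadratic coefficients that involve a single copy. The difference $\Delta_{\mathsf c}$ of their quadratic coefficients is therefore a linear combination of products $u_i^\alpha u_{i'}^{\alpha'}$ with $\alpha\ne\alpha'$, where $i,i'$ index carrier slots of the cell. Its coefficients are $O(\gamma^2)$. Expanding the logarithms,
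\[
\theta\ln\tilde w_{\mathsf c}(\mu)-\ln w_{\mathsf c}(\theta\mu)=\theta\mu^2\Delta_{\mathsf c}+O(\gamma^2/L+\gamma^3).
\]
The errors sum to $O(mp^{3-17\varepsilon})=o(1)$. Put $Q=\theta\mu^2\sum_{\mathsf c}\Delta_{\mathsf c}$. H\"older's inequality with exponents $\theta$ and $L+1$ gives
\begin{equation}\label{eq:holder}
\theta\ln\tilde F_\mu\le\sum_\alpha\ln F_{\theta\mu}(s^\alpha)+o(1)+L^{-1}\ln\E e^{LQ}.
\end{equation}

Group the terms of $Q$ by $\alpha$, $\alpha'$ and $d=i'-i$. Then $LQ$ is an average of $O(\nu)$ forms $\sum_i\tau_iu_i^\alpha u^{\alpha'}_{i+d}$, with $|\tau_i|\le\tau=O(\nu L\gamma^2)=O(p^{1.015})$. For each form, independence of the copies and the Cauchy--Schwarz inequality give
\[
\E\exp\Big(\sum_i\tau_iu_i^\alpha u^{\alpha'}_{i+d}\Big)=\prod_i\cosh\tau_i\ \sum_S\hat Z_{m'}(S)\hat Z_{m'}(S+d)\prod_{i\in S}\tanh\tau_i\le e^{\tau^2m'}R_{m'}(\tau).
\]
Apply Lemma~\ref{lem:interp}(b) at length $m'$, with $t=p^{1.005}$, $\sigma=p^3$ and $\eta\le0.004$. Here $t^{1-\eta}\sigma^\eta\ge p^{1.013}$, so $R_{m'}(\tau)\le eK_x(p^{1.005})\le e^{a+1}$. By convexity, the last term of \eqref{eq:holder} is at most $(\tau^2m'+a+1)/L=o(a)$. This proves the first inequality. Exchanging $w$ and $\tilde w$ replaces $Q$ by $-Q$ and proves the second.
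\end{proof}

\begin{lemma}\label{lem:norm}
If $n\ge m/(2p)$, then $\|f_{2\theta\lambda}\|_2\le e^{3a}$.
\end{lemma}

\begin{proof}
Write $f=f_{2\theta\lambda}$ and $\mu=k(2\theta\lambda)^2$. Take a second, independent carrier $\bar V$ with vectors $\bar v^\alpha$, and let $\E'$ denote expectation restricted to the event that both carriers are admissible. The Fourier coefficient of $f$ at $S$ is a sum of $k^{|S|}$ terms, one for each assignment of copies to the elements of $S$. Applying the Cauchy--Schwarz inequality to each of these sums gives
\[
\|f\|_2^2\le\E'\prod_t\Big(1+\mu\sum_\alpha v_t^\alpha\bar v_t^\alpha\Big).
\]
Condition on the $v^\alpha$ and on the counts of $\bar V$ in the grid intervals, and use Lemma~\ref{lem:dec} for the carrier $\bar V$. Together with Jensen's inequality and the arithmetic--geometric mean inequality, its two bounds give
\begin{align*}
\|f\|_2^2&\le e^a\Big(\E'\prod_\alpha F_{\theta\mu}(v^\alpha)\Big)^{1/\theta}\le e^a\big(\E'F_{\theta\mu}(v^1)^k\big)^{1/\theta}\\
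&\le e^{2a}\big(\E'\tilde F_{\theta^2\mu}(v^1,\dots,v^1)\big)^{1/\theta^2}.
\end{align*}
The last expectation equals $\E[\one\{V\text{ admissible}\}f_{\theta^2\mu}(v^1)]$. By nonnegativity we may relax the restriction to $m'\ge m$, so this is at most
\[
\E_{P_{n,x}}f_{\theta^2\mu}=\E_U[Z\,T_{2\theta^3k\lambda}f]\le R_n(5k^2\lambda^2)^{1/2}\|f\|_2 .
\]
Lemma~\ref{lem:interp}(c), with $2p$ in place of $p$, gives $R_n(5k^2\lambda^2)\le eK_x(\lambda p/2)=e^{a+1}$. Thus $\|f\|_2^2\le e^{2a}\max\{1,e^{(a+1)/2}\|f\|_2\}$, and the lemma follows.
\end{proof}

\subsubsection{Independent Blocks}

It remains to show that the test function is large on most masks. To obtain independence we make $n$ random. Let each positive integer be a mask slot independently with probability $p$, and let $n+1$ be the $(m+1)$th mask slot. Given $n$, the first $m$ mask slots form a uniform mask $\pi$. The carrier $V\subseteq[n]$ is chosen as before. Call a slot \emph{empty} if it belongs to neither the mask nor the carrier, and put $z=p+q-pq$.

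A \emph{gap} consists of a mask slot and the non-mask slots immediately before it. Group the $m+1$ gaps into consecutive \emph{blocks}, each with a fixed number of gaps between $1200$ and $2400$, and remove slot $n+1$ from the last block. The blocks are independent. A block is \emph{short} if its length is less than $A$, which has probability at most $(pA)^{1200}=O(p^6)$. A short block forms one cell. Every other block is cut into cells with lengths in $[A,2A)$, by a rule depending only on its length.

A block $B$ is \emph{mixed} if one of its cells meets both $\pi$ and $V$. Let $G_B$ be its list of gap lengths. Define its \emph{summary} $\zeta_B$ as follows. For a mixed block, the summary records $G_B$ and the number of carrier slots in every cell. For an unmixed block, it records only that the block is unmixed and its total number of carrier slots. Unmixed blocks contain no slot of $\pi\cap V$. So, when $m'\ge m$, the conditional expectation of $\prod_t(1+\lambda s_tv_t^1)$ given all the gap lengths and cell counts is a function $F(\zeta)$ of $\zeta=(\zeta_B)_B$ alone.

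\begin{lemma}\label{lem:gap}
Every bounded function $\psi$ of $\zeta_B$ satisfies $\E\Var(\psi\mid G_B)\ge2\beta\Var\psi$.
\end{lemma}

\begin{proof}
Suppose that $B$ has $b$ gaps and $\Gamma$ non-mask slots, of which $N$ lie in $V$. Given $G_B$, the variable $N$ is binomial with parameters $\Gamma$ and $q$. Given $N$ and the order of the nonempty slots, the $N+b$ runs of empty slots have independent geometric lengths with mean $1/z-1$. Thus $\E[N^d\mid\Gamma]$ and $\E[\Gamma^d\mid N]$ are polynomials of degree $d$ with leading coefficients $q^d$ and $z^{-d}$. As in \cite{DKS}, the orthogonal polynomials of $N$ diagonalize the self-adjoint operator $\E[\E[\,\cdot\mid\Gamma]\mid N]$, with eigenvalues $(q/z)^d$. They are complete because $N$ has exponential tails. Hence every square-integrable $\psi_0(N)$ satisfies
\[
\Var\E[\psi_0\mid G_B]\le(q/z)\Var\psi_0=\Big(\frac\Lambda{\Lambda+1}+o(1)\Big)\Var\psi_0 .
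\]

The block is mixed with conditional probability $O(pA)=o(1)$ given any $G_B$. The same holds given any $N$. Indeed, in a mixed block either a mask slot lies in $V$, or one of the at most $2b$ empty runs next to a mask slot is shorter than $2A$.

Now let $\E\psi=0$ and $\E\psi^2=1$, and let $\psi_0(N)$ be the value of $\psi$ on an unmixed block with $N$ carrier slots. The bound given $N$ shows that $\E\psi_0^2\le1+o(1)$. The difference $\psi-\psi_0$ vanishes on unmixed blocks. So the bound given $G_B$ and the Cauchy--Schwarz inequality show that $\E[\psi-\psi_0\mid G_B]$ has $L^2$ norm $o(1)$. Therefore $\Var\E[\psi\mid G_B]\le\Lambda/(\Lambda+1)+o(1)\le1-2\beta$.
\end{proof}

We next show that no single block has much influence on $F$. This needs a simple equidistribution lemma.

\begin{lemma}\label{lem:equi}
Consider a random $0$--$1$ string of length at most $p^{-3}$ with a prescribed number of ones. Suppose that, for every $l$, permuting the entries within an interval of length $l$ changes the probability of a string by a factor at most $\exp(p^{0.9}l)$. Then with probability $1-o(1)$, the density of ones in every interval is within $C(p^{0.4}+l^{-1/2})\ln^2(1/p)$ of the overall density, where $l$ is the length of the interval.
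\end{lemma}

\begin{proof}
Bisect the index set recursively. Condition on the entries outside a node of length $l$. By Hoeffding's inequality, the density in a child differs from that in the node by more than $\delta_l=p^{0.4}+l^{-1/2}\ln(1/p)$ with probability at most $2\exp(p^{0.9}l-c\delta_l^2l)\le p^{10}$. With probability $1-o(1)$ this happens at no node. Summing along a branch, the density in a node of length $l$ is then within $C(p^{0.4}+l^{-1/2})\ln(1/p)$ of the overall density. Every interval is a disjoint union of $O(\ln(1/p))$ nodes.
\end{proof}

Call $\zeta_B$ \emph{regular} if $B$ has at most $\nu/3$ carrier slots and is not both mixed and short. Call $\zeta$ regular if all the $\zeta_B$ are regular and $m'\ge\Lambda m/2$.

\begin{lemma}\label{lem:regular}
\begin{enumerate}
\item[(a)] We have $\E[F(\zeta);\ \zeta\text{ regular}]\ge e^{a/2}$.
\item[(b)] There are $\delta=o(1)$ and a function $\Phi$ on the product space of all summaries such that $\Phi=\ln F$ at regular $\zeta$, and changing one summary changes $\Phi$ by at most $\delta$.
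\end{enumerate}
\end{lemma}

\begin{proof}
(a) Weight the joint law of $(n,\pi,V,u^1)$ by
\[
\one\{\Lambda m/2\le m'\le2\Lambda m\}\prod_t(1+\lambda s_tv_t^1).
\]
Given $n$ and $m'$, the product has mean $R_n(\lambda)$, which is at least $e^a$ when $n\le2m/p$. The total mass is therefore at least $(1-o(1))e^a$. It suffices to show that $\zeta$ is regular with probability $1-o(1)$ under the normalized law.

Condition on $m'$ and $u^1$. List the mask and carrier slots in order as symbols $\mathtt M$ and $\mathtt V$, writing $\mathtt{VM}$ for a slot of both kinds. Sum over which adjacent pairs $\mathtt{VM}$ share a slot. The probability of the list is then proportional to
\[
\prod\Big(1+\frac z{(1-p)(1-q)}(1+\lambda x_ju^1_i)\Big),
\]
where the product is over the pairs in which the $i$th $\mathtt V$ is immediately followed by the $j$th $\mathtt M$. Each factor is $1+O(p)$, and permuting an interval of length $l$ affects $O(l)$ factors. By Lemma~\ref{lem:equi}, with probability $1-o(1)$ every stretch of at least $\nu/3$ symbols contains more than $2400$ symbols $\mathtt M$. No block then has more than $\nu/3$ carrier slots.

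Given the sequence of nonempty slots, the weighting does not affect the independent geometric lengths of the empty runs. Each block is thus short with probability at most $(zA)^{1200}=O(p^6)$. A union bound proves (a).

(b) Let $\zeta$ and $\zeta'$ be regular and differ only in block $B$. By multilinearity we may replace the random filling letters of $u^1$ by zeros. Then $F(\zeta)$ is an average over the $m$-subsets of $[m']$ that hold the letters of $x$. As in Lemma~\ref{lem:dec}, the weight of a subset is a product of factors $1+O(\gamma)$, one for each cell that meets both $\pi$ and $V$.

Choose a window of consecutive blocks that contains $B$ and has between $p^{-1/2}$ and $p^{-1/2}+\nu$ carrier slots outside $B$. Let $l$ be its total number of carrier slots. The factors inside the window have product $1+o(1)$. So the subsets with exactly $j$ elements in the window contribute
\[
(1+o(1))\binom lj\binom{m'}m^{-1}\Xi_j
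\]
to $F(\zeta)$. Here $\Xi_j$ is the total weight of the configurations outside the window, which is the same for $\zeta$ and $\zeta'$.

By Lemma~\ref{lem:equi}, applied to the weighted law of the subset, the terms with $|j/l-m/m'|\le p^{0.2}$ carry a fraction $1-o(1)$ of $F(\zeta)$. Adding one carrier slot to $B$ multiplies the ratio of binomial coefficients by
\[
\frac{1-m/(m'+1)}{1-j/(l+1)}=1+O(p^{0.2}).
\]
This estimate persists through the at most $\nu$ additions or removals needed to reach the count in $\zeta'_B$. Hence $F(\zeta')\ge(1-o(1))F(\zeta)$. By symmetry, $|\ln F(\zeta)-\ln F(\zeta')|\le\delta=o(1)$.

Any two regular vectors are joined by a shortest Hamming path of regular vectors: first change the blocks whose counts increase, and then the others. So $\ln F$ is $\delta$-Lipschitz on the regular set for the Hamming distance $d_H$. Take $\Phi(\zeta)=\inf_{\zeta'\text{ regular}}\{\ln F(\zeta')+\delta d_H(\zeta,\zeta')\}$.
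\end{proof}

\subsubsection{The Test on Typical Masks}

Write $G=(G_B)_B$, which carries the same information as $(n,\pi)$.

\begin{lemma}\label{lem:typical}
With probability at least $1-C(e^{-\beta a}+p)$, we have $n\ge m/(2p)$ and $f_{\theta\lambda}(s)\ge e^{4a}$.
\end{lemma}

\begin{proof}
Put $k'=\theta k$. Let $\psi(\zeta_B)$ have oscillation at most $\delta$. Taylor expansion gives
\[
\ln\E[e^{k'\psi}\mid G_B]=k'\E[\psi\mid G_B]+(\tfrac12+o(1))k'^2\Var(\psi\mid G_B).
\]
The variance of this expression is at most $(1+o(1))k'^2\Var\psi$. A second expansion, Lemma~\ref{lem:gap} and $k'\beta\ge2$ now give
\[
\ln\big\|\E[e^{k'\psi}\mid G_B]\big\|_{-\beta}\ge k'\E\psi+\tfrac12k'^2(2\beta-\beta-o(1))\Var\psi\ge k'\ln\E e^\psi ,
\]
where the norm is taken over $G_B$. We apply this one block at a time. The reverse Minkowski inequality allows $\|\cdot\|_{-\beta}$ over one $G_B$ to be moved inside the conditional expectation over the other blocks. Replacing $\Phi$ by $\ln\E_{\zeta_B}e^\Phi$ preserves the bound $\delta$ in the remaining coordinates. We obtain
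\[
\big\|\E[e^{k'\Phi}\mid G]\big\|_{-\beta}\ge(\E e^\Phi)^{k'}\ge e^{ka/2},
\]
using Lemma~\ref{lem:regular}. By Markov's inequality, $\E[e^{k'\Phi}\mid G]\ge e^{(k/2-1)a}$ except with probability $e^{-\beta a}$.

Weight the conditional law of $\zeta$ given $G$ by $e^{k'\Phi}$. Under the normalized law, $\zeta$ is irregular with probability at most
\[
e^{k'\delta}\sum_B\PP(\zeta_B\text{ irregular}\mid G)+e^{k'\delta m}\,\PP(m'<\Lambda m/2\mid G).
\]
The carrier counts of the gaps are independent, have uniformly exponential tails, and have mean $\Lambda+o(1)$. So the mean of this bound is $O(m(p^6+e^{-c\nu}))+e^{-cm}=O(p)$. Except with probability $O(p)$, the bound is at most $1/2$, no block is short, and $n\ge m/(2p)$.

Suppose that all these events hold. A grid interval then meets at most three blocks, so regularity of $\zeta$ implies admissibility of $V$. Apply Lemma~\ref{lem:dec} to the cells of the blocks, with $s^1=\dots=s^k=s$. It gives
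\[
f_{\theta\lambda}(s)\ge e^{-a}\,\E[F^{k'};\ \zeta\text{ regular}\mid G]\ge\tfrac12e^{(k/2-2)a}\ge e^{4a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
By Lemma~\ref{lem:typical}, we can fix $n\ge m/(2p)$ such that $f_{\theta\lambda}(s)\ge e^{4a}$ for a fraction at least $1-C(e^{-\beta a}+p)$ of the masks. Put $f=f_{2\theta\lambda}$, $h=T_{1/2}(f^2)$ and $\mathcal E=\{h\ge e^{7a}\}$. Lemma~\ref{lem:norm} gives $\E_Uh\le e^{6a}$, so $U(\mathcal E)\le e^{-a}$.

Fix $\pi$ and write $T_{1/2}=T^{\rm off}T^{\rm on}$, where the factors act off and on the mask. Jensen's inequality gives $h\ge T^{\rm off}\big((T^{\rm on}f)^2\big)$. The letters of $Y$ off the mask are uniform, so reverse hypercontractivity in these letters gives
\[
\E[h(Y)^{-1}\mid\pi]\le\big(\E[T^{\rm on}f(Y)\mid\pi]\big)^{-2}=f_{\theta\lambda}(s)^{-2}.
\]
If $f_{\theta\lambda}(s)\ge e^{4a}$, Markov's inequality yields $\PP(Y\notin\mathcal E\mid\pi)\le e^{-a}$.
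\end{proof}

\subsection{Entropy}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $n\ge m\ge1$ and every binary word $x$ of length $m$,
\[
\ln K_x(cm/n)\le D_n(x)\le D_n^{(2)}(x)\le C\ln K_x(3m/n).
\]
\end{theorem}

\begin{proof}
Put $p=m/n$. In Steps 1--4 we assume that $p$ is below a small absolute constant. Let $t_0=\lambda p/12$, with $\lambda$ from Proposition~\ref{prop:test}, and let $n'=\lceil8em/t_0\rceil$, so that $n\le n'\le Cn$. We first prove
\begin{equation}\label{eq:rough}
D^{(2)}_{n'}(x)\le C(1+D_n(x)),\qquad D_n(x)\ge2p^5m .
\end{equation}

\emph{Step 1: short words.} Let $w$ be any word of length $l\le p^{-2.9}$. Use Proposition~\ref{prop:test} with $p/6$ in place of $p$, the inequality $D(P\|U)\ge P(\mathcal E)\ln(1/U(\mathcal E))-\ln2$, and dilution. They give
\begin{equation}\label{eq:short1}
D_N(w)\ge\tfrac12\ln K_w(t_0)-C\qquad(l\le N\le3l/p).
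\end{equation}
(The bound is trivial when $K_w(t_0)$ is below a constant.) Lemma~\ref{lem:interp}(c) gives
\begin{equation}\label{eq:short2}
D_N^{(2)}(w)\le1+\ln K_w(t_0)\qquad(N\ge3l/t_0).
\end{equation}
If $m\le p^{-2.9}$, these prove the first part of \eqref{eq:rough}. The second follows from Pinsker's inequality, since $|\E Y_1|=p$ gives $D_n(x)\ge p^2/2$.

\emph{Step 2: long words.} If $m>p^{-2.9}$, cut $x$ into pieces $x^1,\dots,x^r$, separated by single letters, with lengths $m_i\in[p^{-2.9}/3,p^{-2.9}]$. The slots of the separating letters cut the input into segments of random lengths $n_i$. Given these lengths, the segments are independent with laws $P_{n_i,x^i}$. Revealing the lengths increases the average divergence from $U$ by at most their entropy. The $m+1$ gaps of a uniform mask are exchangeable, and $n_i+1$ is a sum of $m_i+1$ of them. Thus $\E n_i\le(m_i+1)/p$. It follows that $n_i$ has entropy $O(\ln(1/p))$, and
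\[
D_n(x)\ge\sum_i\big(\E D_{n_i}(x^i)-C\ln(1/p)\big).
\]
With probability at least $1/2$ we have $n_i\le3m_i/p$. In that case \eqref{eq:short1} applies, and Lemma~\ref{lem:floor} with dilution gives $D_{n_i}(x^i)\ge p^{-0.08}$. Hence
\begin{equation}\label{eq:sum}
D_n(x)\ge c\sum_i\big(1+\ln K_{x^i}(t_0)\big).
\end{equation}
In particular $D_n(x)\ge cp^{2.9}m\ge2p^5m$.

Now make the same cut at input length $n'$, with segment lengths $n_i'$. Call $i$ \emph{crowded} if $n_i'<3m_i/t_0$. Convexity of the squared $L^2$ norm, \eqref{eq:short2} and the bound $D^{(2)}_{n_i'}(x^i)\le m_i\ln2$ give
\[
\exp D_{n'}^{(2)}(x)\le(2e)^r\prod_iK_{x^i}(t_0)\cdot\E\prod_{i\text{ crowded}}2^{m_i}.
\]
For a nonempty $I\subseteq[r]$, put $M=\sum_{i\in I}(m_i+1)$. If every $i\in I$ is crowded, then $M$ specified gaps have total length at most $4M/t_0$. This is impossible when $M=m+1$. Otherwise, by exchangeability, it has probability at most
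\[
\binom{\lfloor4M/t_0\rfloor}M(m/n')^M\le2^{-M}.
\]
Summing over $I$ bounds the last expectation by $2^r$. With \eqref{eq:sum}, this proves \eqref{eq:rough}.

\emph{Step 3: the lower bound.} Let $Z$ be the density at length $n'$, and let $\rho$ be a small absolute constant. Hypercontractivity and H\"older's inequality give $\|T_{\sqrt\rho}Z\|_2\le\|Z\|_{1+\rho}\le\|Z\|_2^{2\rho}$. If $D_n(x)\ge1$, then \eqref{eq:rough} yields
\[
\ln R_{n'}(\rho)\le2\rho D_{n'}^{(2)}(x)\le D_n(x).
\]
If $D_n(x)<1$, then $\|Z\|_2\le C$ by \eqref{eq:rough}. Let $g$ be the homogeneous part of $Z$ of degree $j\ge1$. The Hellinger bound $\|\sqrt Z-1\|_2^2\le D_{n'}(x)\le D_n(x)$ gives
\[
W_{n',j}^2=\big(\E_U(Z-1)g\big)^2\le D_n(x)\,\|(\sqrt Z+1)g\|_2^2\le CD_n(x)\|g\|_4^2\le C3^jD_n(x)W_{n',j}.
\]
So $W_{n',j}\le C3^jD_n(x)$, and $R_{n'}(\rho)\le1+D_n(x)$. In both cases Lemma~\ref{lem:interp}(a) gives $\ln K_x(\rho m/n')\le D_n(x)$.

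\emph{Step 4: the upper bound.} By Lemma~\ref{lem:interp}(c) and \eqref{eq:rough},
\[
D_n^{(2)}(x)\le\ln K_x(3p)+p^5m\le\ln K_x(3p)+\tfrac12D_n^{(2)}(x).
\]

\emph{Step 5: the remaining densities.} If $p$ is above the constant assumed so far, apply Steps 1--4 at length $n''=C_1n$ for a suitable absolute integer $C_1$. The lower bound follows from $D_n\ge D_{n''}$. For the upper bound, \eqref{eq:rough} and Step~4 give $cm\le D_{n''}(x)\le2\ln K_x(3p)$, while $D_n^{(2)}(x)\le m\ln2$.
\end{proof}

The linear coefficient alone could not give such a theorem. Evaluating beta integrals shows that
\[
\kappa_1=m\int_0^1\Big(\sum_{j=1}^mx_j\binom{m-1}{j-1}t^{j-1}(1-t)^{m-j}\Big)^2dt,
\]
which equals $m/(2m-1)$ for an alternating word. Yet at $n=2m$ its leakage is unbounded, by Lemma~\ref{lem:floor}.

\subsection{The Concentration Threshold}

\begin{theorem}\label{thm:threshold}
For a binary word $x$ of length $m\ge1$, define $n^*(x)>0$ by $K_x(m/n^*)=2$. Consider any sequence of such words and of text lengths $n\ge m$.
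\begin{enumerate}
\item[(a)] If $n/n^*\to\infty$, then $\Omega_n/\E\Omega_n\to1$ in $L^2$.
\item[(b)] If $n/n^*\to0$, then $\Omega_n/\E\Omega_n\to0$ in probability, and the total variation distance between $P_{n,x}$ and $U$ tends to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Convexity gives $K_x(3m/n)\le1+3n^*/n$ once $n\ge3n^*$. Theorem~\ref{thm:main} then gives $\E_UZ^2\to1$.

(b) Put $t^*=m/n^*$. Then $t^*\le n/n^*\to0$, and $K_x(t)\le e^{tm}$ forces $m\to\infty$. Lemma~\ref{lem:floor} and Theorem~\ref{thm:main}, at input length $\lceil m^{1.355}\rceil$, show that eventually $t^*\le3m^{-0.355}$. We can therefore choose $p$ with $p/t^*\to\infty$, $p\le m/(2n)$ and $p\le m^{-0.35}$. Then $m\le p^{-2.9}$, and $K_x(\lambda p/2)\to\infty$ by convexity. Proposition~\ref{prop:test} shows that the total variation distance tends to $1$ at some length at least $n$. By dilution it does so at length $n$. This distance equals $1-\E_U\min(Z,1)$, so $Z\to0$ in probability.
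\end{proof}

\section{Concluding Remarks}\label{sec:end}

For uniform binary inputs, one polynomial describes the leakage of an output at all input lengths, up to constant rescaling. This also gives an approximate ordering principle. If $x$ and $x'$ have the same length and $K_x\le K_{x'}$ on the positive axis, then $D_{C'n}(x)\le CD_n(x')$ for all $n\ge m$.

The theorem does not give the exact ordering of the entropies, and it does not identify the extremal outputs. Our constants are very poor, and it would be useful to know the smallest factor in $n$ that separates Shannon leakage from collision leakage. It is also natural to ask whether a fixed number of the coefficients $\kappa_r$, evaluated on all the substrings of $x$, already determine $n^*(x)$ up to logarithmic factors.

\end{document}
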